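\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}

\begin{document}

\title{Duality Gaps and Primal Recovery for Nonconvex Positively Homogeneous Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita gave a closed-form dual for positively homogeneous optimization, which covers absolute value programming and problems with norms in equality constraints. They proved strong duality and primal recovery in the convex case. We treat the nonconvex case, assuming that the homogeneous functions are continuous and positive away from the origin, and that the dual is strictly feasible. Let $r$ be the number of primal constraints. We show that the primal optimal value is at most the largest dual value obtained by deleting at most $r-1$ dual constraints. For gauge functions, these constraints can be reversed instead of deleted, and their blocks of variables have total dimension at most $r-1$. With $r$ in place of $r-1$, the same bound gives a value above which all primal level sets are connected. Neither number can be lowered. Finally, suppose that the data are rational and that the polar functions can be evaluated with rational maximizers of bounded length. Then a deterministic polynomial-time algorithm finds an exactly feasible point whose cost is at most the largest dual value obtained by deleting fewer than $5r$ constraints, whenever that value is finite.
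\end{abstract}

\section{Introduction}

A \emph{positively homogeneous optimization} problem has the form
\begin{equation}\label{P}
\begin{array}{rl}
\min & c^Tx+d^T\Psi(x)\\
\mathrm{s.t.} & Ax+B\Psi(x)=b,\\
& Hx+K\Psi(x)\le p,
\end{array}\tag{P}
\end{equation}
where $b\in\R^k$, $p\in\R^\ell$, the variable $x=(x_1,\dots,x_m)\in\R^n$ consists of blocks $x_i\in\R^{n_i}$, and $\Psi(x)=(\psi_1(x_1),\dots,\psi_m(x_m))$ with each $\psi_i$ nonnegative and positively homogeneous. We write $r:=k+\ell\ge1$ for the number of constraints. The choice $\psi_i(x_i)=|x_i|$ gives Mangasarian's absolute value programming~\cite{Ma}, which is NP-hard. Other choices give problems with sums of norms or quasi-norms, and the gauge problems of~\cite{ABD,Fr,FMP}.

Yamanaka and Yamashita~\cite{YY1} showed that the Lagrangian dual of~\eqref{P} can be written with the polar functions $\psi_i^\circ$ as
\begin{equation}\label{D}
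\begin{array}{rl}
\max & b^Tu-p^Tv\\
\mathrm{s.t.} & \Psi^\circ(A^Tu-H^Tv-c)+B^Tu-K^Tv\le d,\\
& v\ge0.
\end{array}\tag{D}
\end{equation}
This is a convex problem with one constraint for each block. In~\cite{YY2} they proved strong duality and recovered a primal solution from the dual, under further regularity conditions, when the $\psi_i$ are gauge functions, $B=0$, $d\ge0$ and $K\ge0$. In that case~\eqref{P} is convex. For the nonconvex problems that motivate the model, their results give only a lower bound.

The usual tool for separable nonconvex problems is the Shapley--Folkman lemma~\cite{AE,DX,UB}. It bounds the duality gap by the nonconvexity of a few blocks. It does not help here, because the additive nonconvexity of a positively homogeneous function is either zero or infinite. Moreover, replacing a few blocks by nearby points generally violates a nonlinear equality constraint.

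In this paper, we bound the gap by the sensitivity of the convex problem~\eqref{D} to a few of its own constraints. We assume that each $\psi_i$ is continuous and positive away from the origin, and that~\eqref{D} is strictly feasible. We need no smoothness, no sign condition on the data, and no primal constraint qualification. Let $(\mathrm D_I)$ be~\eqref{D} without the constraints of the blocks in $I$. Put $w_i:=n_i$ if $\psi_i$ is convex, and $w_i:=1$ otherwise. Our main result, Theorem~\ref{thm:gap}, implies
\begin{equation}\label{eq:intro}
\val(\mathrm D)\le\val(\mathrm P)\le\max\Big\{\val(\mathrm D_I)\ \Big|\ \sum_{i\in I}w_i\le r-1\Big\}.
\end{equation}
In particular,~\eqref{P} is feasible whenever the right-hand side is finite. If all $\psi_i$ are gauge functions, we may also impose the \emph{reversed} constraints for $i\in I$. This gives a sufficient condition for strong duality of nonconvex problems that consists of convex feasibility tests.

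Theorem~\ref{thm:conn} shows that all level sets of~\eqref{P} are connected above the corresponding bound with $r$ in place of $r-1$. Examples show that neither $r-1$ nor $r$ can be lowered. Theorem~\ref{thm:rec} gives an algorithmic version for rational data and a rational oracle for the polar functions. It finds an exactly feasible point in deterministic polynomial time, but it allows fewer than $5r$ deleted blocks, counted without weights.

The closest earlier work is in combinatorial convexity. Choosing one ray from each block is a colorful selection in the sense of B\'ar\'any~\cite{Ba}. With all weights equal to one,~\eqref{eq:intro} can also be derived from the matroid version of the colorful Helly theorem due to Kalai and Meshulam~\cite{KM}, although we have not seen that theorem used to bound duality gaps. The dimension weights, the reversed constraints and the connectedness go beyond it. They come from a topological index of a dual point, which plays the role that the number of negative eigenvalues plays for quadratic maps~\cite{Ag}. Our combination of a continuous selection with a fixed point theorem follows the topological proofs of Hall-type theorems~\cite{AH,Me}. For models with identical positively homogeneous blocks, Haeffele and Vidal~\cite{HV} showed that a local minimizer with a vanishing block is global.

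A Las Vegas polynomial-time algorithm for B\'ar\'any's theorem was found recently~\cite{CC1}; see also~\cite{CC2}. It requires each color class to contain the target in its convex hull. A direct application to~\eqref{P} would need about $r$ disjoint groups of blocks, each supporting a solution of the convex relaxation. Extracting such groups one after another can take on the order of $r^2$ deletions. Our algorithm needs no such groups. It combines the method of inscribed ellipsoids~\cite{TKE}, Vaidya's idea of dropping cuts~\cite{Va}, and the restricted basis entry of separable programming~\cite{Mil}.

Section~\ref{sec:pho} defines the index and computes it for gauge functions. Section~\ref{sec:dual} proves the results on the duality gap and on level sets. Section~\ref{sec:rec} treats primal recovery, and Section~\ref{sec:concl} lists open questions.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $E$ for the identity matrix and $\#I$ for the cardinality of $I$. The optimal value $\val(\cdot)$ is an infimum or a supremum, with the usual conventions for infeasible problems. A space is $(-1)$-connected if it is nonempty. For $j\ge0$, it is $j$-connected if it is nonempty and every continuous map into it from a sphere of dimension at most $j$ is homotopic to a constant.

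\section{Positively homogeneous optimization problems and their duals}\label{sec:pho}

We first recall the functions that appear in~\eqref{P} and~\eqref{D}.

\begin{defn}(Positively homogeneous, gauge and polar functions)
A function $\psi$ is positively homogeneous if $\psi(t\xi)=t\psi(\xi)$ for all $\xi$ and $t\ge0$. It is a gauge function if it is also convex and nonnegative. Its polar is $\psi^\circ(\alpha):=\sup\{\alpha^T\xi\mid\psi(\xi)\le1\}$, and $\Psi^\circ$ applies $\psi_i^\circ$ to the $i$-th block.
\end{defn}

For $y=(u,v)\in\R^r$, let
\[
\alpha(y):=A^Tu-H^Tv-c,\qquad \beta(y):=d-B^Tu+K^Tv,
\]
and let $\alpha_i(y)\in\R^{n_i}$ be the $i$-th block of $\alpha(y)$. Put $Y:=\R^k\times\R^\ell_+$ and $h:=(b,-p)$. Then~\eqref{D} maximizes $h^Ty$ over $y\in Y$ subject to
\begin{equation}\label{eq:con}
\psi_i^\circ(\alpha_i(y))\le\beta_i(y),\qquad i=1,\dots,m.
\end{equation}
The following two assumptions are in force throughout the paper.

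\begin{asm}\label{a1}
Each $\psi_i\colon\R^{n_i}\to\R$ is continuous, positively homogeneous, and positive except at the origin.
\end{asm}

\begin{asm}\label{a2}
There is $y^0\in Y$ at which all inequalities~\eqref{eq:con} are strict.
\end{asm}

For instance, if $c=0$ and $d>0$, then Assumption~\ref{a2} holds with $y^0=0$, whatever the constraints of~\eqref{P} are. Next, define
\[
f(x):=c^Tx+d^T\Psi(x),\qquad a(x):=\big(Ax+B\Psi(x),\,-Hx-K\Psi(x)\big).
\]
A point $x$ is feasible if and only if $a(x)-h$ belongs to the dual cone $Y^*=\{0\}\times\R^\ell_+$. The part of the Lagrangian that depends on $x$ is
\[
\Lambda(x,y):=f(x)-a(x)^Ty=\sum_{i=1}^m\Lambda_i(x_i,y),\qquad
\Lambda_i(\xi,y):=\beta_i(y)\psi_i(\xi)-\alpha_i(y)^T\xi.
\]
For feasible $x$ and $y\in Y$, we have
\begin{equation}\label{eq:wd}
\Lambda(x,y)\le f(x)-h^Ty.
\end{equation}
We also use the sets
\[
S_\tau:=\{x\text{ feasible}\mid f(x)\le\tau\},\qquad
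N_i(y):=\{\xi\in\R^{n_i}\mid\|\xi\|=1,\ \Lambda_i(\xi,y)<0\}.
\]

\begin{lem}\label{lem:basic}
The $i$-th inequality in~\eqref{eq:con} holds if and only if $N_i(y)$ is empty. Moreover, $\val(\mathrm D)\le\val(\mathrm P)$, $\Lambda(x,y^0)>0$ for all $x\ne0$, and every $S_\tau$ is compact.
\end{lem}

\begin{proof}
By Assumption~\ref{a1}, $\psi_i^\circ(\alpha)=\max\{\alpha^T\xi\mid\psi_i(\xi)=1\}$. This gives the first claim, and shows that
$\Lambda_i(\xi,y)\ge\big(\beta_i(y)-\psi_i^\circ(\alpha_i(y))\big)\psi_i(\xi)$.
Weak duality now follows from~\eqref{eq:wd}, and positivity at $y^0$ follows from Assumption~\ref{a2}. By homogeneity and continuity, $\Lambda(x,y^0)\ge\delta\|x\|$ for some $\delta>0$. Hence~\eqref{eq:wd} with $y=y^0$ shows that the closed set $S_\tau$ is bounded.
\end{proof}

We measure the violation of a dual constraint by the topology of $N_i(y)$.

\begin{defn}(Index and higher dual values)
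Let $\eta_i(y):=0$ if $N_i(y)$ is empty. Otherwise, let $\eta_i(y)\in\{1,2,\dots,\infty\}$ be the supremum of the integers $j$ such that $N_i(y)$ is $(j-2)$-connected. For $j=0,1,\dots$, define
\[
\ind(y):=\sum_{i=1}^m\eta_i(y),\qquad
\omega_j:=\sup\{h^Ty\mid y\in Y,\ \ind(y)\le j\}.
\]
\end{defn}

By Lemma~\ref{lem:basic}, $h^Ty^0\le\val(\mathrm D)=\omega_0\le\omega_1\le\cdots$. For gauge functions the index has a closed form.

\begin{lem}\label{lem:gauge}
Suppose that $\psi_i$ is a gauge function. Then
\[
\eta_i(y)=\begin{cases}
0&\text{if }\psi_i^\circ(\alpha_i(y))\le\beta_i(y),\\
n_i&\text{if }\psi_i^\circ(-\alpha_i(y))<-\beta_i(y),\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{lem}

\begin{proof}
We omit $i$ and $y$ from $\psi_i$, $\alpha_i(y)$ and $\beta_i(y)$. The first case is Lemma~\ref{lem:basic}. The second condition says that $\beta\psi(\xi)<\alpha^T\xi$ for all $\xi\ne0$, that is, $N_i(y)$ is the whole sphere. This sphere is $(n_i-2)$-connected but not $(n_i-1)$-connected.

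In the remaining case, $N_i(y)$ is nonempty and is not the whole sphere. It is a deformation retract of $U:=\{\xi\mid\beta\psi(\xi)<\alpha^T\xi\}$, so it suffices to show that $U$ is contractible. If $\beta\ge0$, then $U$ is convex. If $\beta<0$, then the complement $C$ of $U$ is a convex cone containing some $z\ne0$. We have $-z\in U$, since otherwise adding the two inequalities would give $\beta(\psi(z)+\psi(-z))\ge0$. Let $\xi\in U$ and $0\le t<1$. If $(1-t)\xi-tz$ belonged to $C$, then adding $tz$ would give $\xi\in C$. Thus $U$ is star-shaped about $-z$.
\end{proof}

For $I\subseteq\{1,\dots,m\}$, let $(\mathrm D_I^-)$ be the convex problem
\begin{equation}
\begin{array}{rll}
\sup & h^Ty\\
\mathrm{s.t.} & \psi_i^\circ(\alpha_i(y))\le\beta_i(y), & i\notin I,\\
& \psi_i^\circ(-\alpha_i(y))<-\beta_i(y), & i\in I,\\
& y\in Y.
\end{array}\tag{$\mathrm D_I^-$}
\end{equation}
We call the constraints for $i\in I$ \emph{reversed}. In absolute value programming, they read $|\alpha_i(y)|<-\beta_i(y)$.

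\begin{prop}\label{prop:closed}
We have $\omega_j\le\max\{\val(\mathrm D_I)\mid\sum_{i\in I}w_i\le j\}$. If all $\psi_i$ are gauge functions, then
\[
\omega_j=\max\Big\{\val(\mathrm D_I^-)\ \Big|\ \sum_{i\in I}n_i\le j\Big\}.
\]
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:gauge}, every block whose constraint is violated at $y$ has $\eta_i(y)\ge w_i$. This proves the inequality. The equality restates Lemma~\ref{lem:gauge}.
\end{proof}

The index is useful because connectivity adds up over the blocks.

\begin{lem}\label{lem:join}
If $\ind(y)\ge j\ge1$, then the open set $X(y):=\{x\in\R^n\mid\Lambda(x,y)<0\}$ is $(j-2)$-connected.
\end{lem}

\begin{proof}
Let $\mathcal J$ be the join of the nonempty sets $N_i(y)$. Its points are formal convex combinations $\sum_i t_i\xi_i$ with $\xi_i\in N_i(y)$. It carries the coarsest topology in which $t_i$ is continuous and $\xi_i$ is continuous where $t_i>0$. By~\cite[Lemma~2.3]{Milnor}, a join of $(j_i-2)$-connected spaces, where $j_i\ge1$, is $(\sum_ij_i-2)$-connected. Hence $\mathcal J$ is $(j-2)$-connected.

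Define $\pi\colon\mathcal J\to X(y)$ by $x_i=t_i\xi_i$, with $x_i=0$ for the remaining blocks. It is continuous because $\|\xi_i\|=1$. Define $\chi\colon X(y)\to\mathcal J$ by taking $t_i$ proportional to $\max\{0,-\Lambda_i(x_i,y)\}$, and $\xi_i=x_i/\|x_i\|$ where $t_i>0$. This map is continuous too.

Each block of $\pi(\chi(x))$ is a nonnegative multiple of the corresponding block of $x$. Therefore $\Lambda(\cdot,y)$ is affine on the segment between these two points, and the segment lies in $X(y)$. So $\pi\circ\chi$ is homotopic to the identity. Every map from a sphere into $X(y)$ is thus homotopic to one that factors through $\mathcal J$, and the claim follows.
\end{proof}

\section{Duality for nonconvex problems}\label{sec:dual}

We now turn a large index into a primal feasible point. We need the following special case of Michael's selection theorem, whose hypotheses are checked in Appendix~\ref{app}.

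\begin{lem}\label{lem:sel}
Let $Z$ be a compact convex set of dimension at most $j$, and let $G$ be an open subset of $Z\times\R^n$. Suppose that $G_z:=\{x\mid(z,x)\in G\}$ is $(j-1)$-connected for every $z\in Z$. Then every continuous selection $x(z)\in G_z$ on a closed, possibly empty, subset of $Z$ extends to a continuous selection on $Z$.
\end{lem}

For $\tau\in\R$ and $R>0$, let
\[
Y_\tau:=\{y\in Y\mid h^Ty=\tau\},\qquad Y_{\tau,R}:=\{y\in Y_\tau\mid\|y\|\le R\},
\]
\[
W_{\tau,R}:=\{x\mid\|x\|=1,\ \Lambda(x,y)\le0\text{ for all }y\in Y_{\tau,R}\},\qquad
W_\tau:=\bigcap_{R>0}W_{\tau,R}.
\]
The sets $W_{\tau,R}$ are compact and decrease with $R$.

\begin{lem}\label{lem:W}
Let $\tau>h^Ty^0$ and $0\notin S_\tau$. Then $Y_\tau$ is nonempty, its dimension is at most $r-1$, and
$W_\tau=\{x/\|x\|\mid x\in S_\tau\}$.
\end{lem}

\begin{proof}
If $Y_\tau$ were empty, then $h^Ty<\tau$ on the convex cone $Y$. This would give $\tau>0$ and $-h\in Y^*$, so that $0\in S_\tau$. Hence $Y_\tau$ is nonempty. Since $h^Ty^0<\tau$, we have $h\ne0$, and $Y_\tau$ lies in a hyperplane.

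If $x\in S_\tau$, then $x/\|x\|\in W_\tau$ by~\eqref{eq:wd}. Conversely, let $x\in W_\tau$. Then $\min\{a(x)^Ty\mid y\in Y_\tau\}\ge f(x)$. By linear programming duality, there is $\lambda\in\R$ such that
\[
a(x)-\lambda h\in Y^*,\qquad f(x)\le\lambda\tau.
\]
Lemma~\ref{lem:basic} gives
\[
0<\Lambda(x,y^0)=f(x)-a(x)^Ty^0\le\lambda(\tau-h^Ty^0).
\]
Thus $\lambda>0$, and $x/\lambda\in S_\tau$ by homogeneity.
\end{proof}

\subsection{The duality gap}

\begin{thm}(Duality gap)\label{thm:gap}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\omega_0=\val(\mathrm D)\le\val(\mathrm P)\le\omega_{r-1}.
\]
If $\omega_{r-1}$ is finite, then~\eqref{P} has an optimal solution. In particular,~\eqref{eq:intro} holds. If all $\psi_i$ are gauge functions, it also holds with $(\mathrm D_I^-)$ in place of $(\mathrm D_I)$.
\end{thm}

\begin{proof}
Let $\tau>\omega_{r-1}$. We show that $S_\tau$ is nonempty. We may assume that $0\notin S_\tau$, so Lemma~\ref{lem:W} applies. Take $R$ so large that $Z:=Y_{\tau,R}$ is nonempty.

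Every $y\in Z$ has index at least $r$. By Lemma~\ref{lem:join}, $X(y)$ is $(r-2)$-connected. Since $\Lambda$ is continuous and $\dim Z\le r-1$, Lemma~\ref{lem:sel} gives a continuous map $y\mapsto x(y)\in X(y)$ on $Z$.

Let $\mathrm{proj}_Z$ be the Euclidean projection onto $Z$. By Brouwer's theorem, the map $y\mapsto\mathrm{proj}_Z(y-a(x(y)))$ has a fixed point $\bar y$. With $\bar x:=x(\bar y)$, this means that $a(\bar x)^T(y-\bar y)\ge0$ for all $y\in Z$. Consequently,
\begin{equation}\label{eq:vi}
\Lambda(\bar x,y)\le\Lambda(\bar x,\bar y)<0\qquad\text{for all }y\in Z.
\end{equation}
Hence $\bar x\ne0$ and $\bar x/\|\bar x\|\in W_{\tau,R}$. By compactness, $W_\tau$ is nonempty, and so is $S_\tau$ by Lemma~\ref{lem:W}.

The remaining claims follow from Lemma~\ref{lem:basic} and Proposition~\ref{prop:closed}.
\end{proof}

The next example shows that the bound is attained and that $r-1$ cannot be lowered, for any choice of gauge functions and block dimensions with total $r-1$.

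\begin{exm}\label{ex:gap}
Let $r\ge2$, and let $\psi_1,\dots,\psi_m$ be gauge functions satisfying Assumption~\ref{a1} with $\sum_in_i=r-1$. Add a scalar block $s$ and consider
\[
\min\ |s|\quad\mathrm{s.t.}\quad x=0,\quad\sum_{i=1}^m\psi_i(x_i)+|s|=1.
\]
Then $\omega_0=\dots=\omega_{r-2}=0$, while $\val(\mathrm P)=\omega_{r-1}=1$.
\end{exm}

\begin{proof}
The problem has $r$ constraints and optimal value $1$. Its dual maximizes $u_0$ subject to $u_0\le1$ and $\psi_i^\circ(u_i)+u_0\le0$ for $i=1,\dots,m$. It is strictly feasible at $u_i=0$, $u_0=-1$. Its value remains $0$ as long as one of the latter $m$ constraints is kept. Deleting all of them uses the whole weight $r-1$, and leaves the value $1$. Now apply Proposition~\ref{prop:closed} and Theorem~\ref{thm:gap}.
\end{proof}

\subsection{Strong duality and random blocks}

By Theorem~\ref{thm:gap}, a gauge problem can have a duality gap only if the constraint of a small block can be reversed.

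\begin{cor}(Strong duality)\label{cor:sd}
Under Assumptions~\ref{a1} and~\ref{a2}, let all $\psi_i$ be gauge functions. Suppose that, for every $i$ with $n_i<r$, the convex system
\[
y\in Y,\qquad h^Ty>\val(\mathrm D),\qquad\psi_i^\circ(-\alpha_i(y))<-\beta_i(y)
\]
has no solution. Then $\val(\mathrm P)=\val(\mathrm D)$, and~\eqref{P} attains this value when it is finite.
\end{cor}

\begin{proof}
Proposition~\ref{prop:closed} gives $\omega_{r-1}=\omega_0$.
\end{proof}

The hypothesis holds in the convex setting of~\cite{YY2}, where $\beta(y)\ge0$ on $Y$. It also holds for all data when every block has dimension at least $r$.

A single convex problem gives an upper bound with prescribed probability. Let $r\ge2$ and $0<\delta<1$, and keep the $i$-th constraint of~\eqref{D} with probability $\min\{1,\delta w_i/(r-1)\}$. With probability at least $1-\delta$, no constraint from a fixed maximizing set $I$ in~\eqref{eq:intro} is kept. The resulting dual value is then at least $\val(\mathrm P)$.

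When the blocks themselves are random, a standard argument from the scenario approach~\cite{CG} gives a bound that does not depend on their distribution. Consider a finite pool of blocks, each consisting of a function and its coefficients, and a probability distribution on the pool. Let $V(y)$ be the probability that the dual constraint of a random block is violated at $y$, and put
\[
\zeta(\varepsilon):=\sup\{h^Ty\mid y\in Y,\ V(y)\le\varepsilon\}.
\]
The size of the pool plays no role below.

\begin{cor}(Random blocks)
Suppose that the pool satisfies Assumptions~\ref{a1} and~\ref{a2} with a common $y^0$. Draw the $m>2r$ blocks of~\eqref{P} independently, and let $0<\varepsilon<1$. With probability at least $1-m^{2r}e^{-\varepsilon(m-2r)}$,
\[
\zeta(0)\le\val(\mathrm D)\le\val(\mathrm P)\le\zeta(\varepsilon).
\]
\end{cor}

\begin{proof}
Only the last inequality needs proof. Fix $\tau>\zeta(\varepsilon)\ge h^Ty^0$, and suppose that $\val(\mathrm P)>\tau$. By Theorem~\ref{thm:gap}, there are $I$ with $\#I<r$ and a feasible point of $(\mathrm D_I)$ with value above $\tau$. Moving it toward $y^0$ gives a feasible point of $(\mathrm D_I)$ in $Y_\tau$. Let $\hat y$ be the one of least norm.

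Apply Helly's theorem in $Y_\tau$ to the constraints of $(\mathrm D_I)$ and the set $\{y\mid\|y\|<\|\hat y\|\}$. It gives a set $J$ with $\#J<r$ such that $\hat y$ is the point $y_J$ of least norm in $Y_\tau$ satisfying the constraints in $J$.

For fixed $I$ and $J$, the point $y_J$, if it exists, depends only on the blocks in $J$ and has $V(y_J)>\varepsilon$. It therefore satisfies all constraints outside $I\cup J$ with probability at most $(1-\varepsilon)^{m-2r}$. Sum over the at most $m^{2r}$ pairs $(I,J)$, and let $\tau$ decrease to $\zeta(\varepsilon)$.
\end{proof}

\subsection{Level sets}

One more unit of index allows us to join any two solutions.

\begin{thm}(Connected level sets)\label{thm:conn}
Under Assumptions~\ref{a1} and~\ref{a2}, the set $S_\tau$ is nonempty and connected for every real $\tau\ge\omega_r$.
\end{thm}

\begin{proof}
The set is nonempty by Theorem~\ref{thm:gap}. Let $x^0,x^1\in S_\tau$ and $\tau'>\tau$. We first show that $x^0$ and $x^1$ lie in one component of $S_{\tau'}$. If $0\in S_{\tau'}$, then $S_{\tau'}$ is star-shaped about $0$, because $a$ and $f$ are linear on each ray. So assume that $0\notin S_{\tau'}$, and take $R$ with $Z:=Y_{\tau',R}$ nonempty.

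By~\eqref{eq:wd}, both points belong to $X(y)$ for every $y\in Z$. These sets are $(r-1)$-connected by Lemma~\ref{lem:join}, and $\dim(Z\times[0,1])\le r$. Lemma~\ref{lem:sel} gives a continuous map $x(y,s)\in X(y)$ on $Z\times[0,1]$ with $x(y,0)=x^0$ and $x(y,1)=x^1$.

Browder's theorem~\cite{Br} states that, for a continuous map $F\colon Z\times[0,1]\to Z$, the set $\{(y,s)\mid F(y,s)=y\}$ has a connected subset meeting both $Z\times\{0\}$ and $Z\times\{1\}$. Apply it to
\[
F(y,s):=\mathrm{proj}_Z\big(y-a(x(y,s))\big).
\]
As in~\eqref{eq:vi}, the map $x(y,s)/\|x(y,s)\|$ sends this subset into $W_{\tau',R}$. Thus one component of $W_{\tau',R}$ contains both $x^0/\|x^0\|$ and $x^1/\|x^1\|$. These components are compact and decrease with $R$, so their intersection is a compact connected subset $\Gamma$ of $W_{\tau'}$.

By Lemma~\ref{lem:W}, the map $x\mapsto x/\|x\|$ is a continuous surjection from the compact set $S_{\tau'}$ onto $W_{\tau'}$. Its fibers are segments. The preimage of $\Gamma$ is therefore connected, and it contains $x^0$ and $x^1$.

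We have shown that $S_\tau$ lies in one component of $S_{\tau'}$. As $\tau'$ decreases to $\tau$, these compact connected sets decrease to $S_\tau$. Hence $S_\tau$ is connected.
\end{proof}

It follows that every strict local minimizer of~\eqref{P} is either global or has value less than $\omega_r$. The theorem fails with $\omega_{r-1}$ in place of $\omega_r$.

\begin{exm}
Minimize $0$ over $x\in\R^r$ subject to the $r$ constraints $x_1=\dots=x_r$ and $\sum_i|x_i|=1$. Then $\omega_{r-1}=0$, but $S_\tau$ consists of two points for every $\tau\ge0$.
\end{exm}

\begin{proof}
Let $u_0$ be the multiplier of the last constraint. Then $h^Ty=u_0$ and $\beta_i(y)=-u_0$. With the other multipliers equal to zero, $u_0=-1$ is strictly feasible and $u_0=0$ is feasible. If $u_0>0$, all $r$ dual constraints are violated.
\end{proof}

\section{Primal recovery}\label{sec:rec}

The proof of Theorem~\ref{thm:gap} does not give an efficient algorithm. We now compute a feasible point using only the polar functions.

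\begin{asm}\label{a3}
The data of~\eqref{P} are rational. Given $i$ and a rational vector $\alpha$, an oracle returns a rational maximizer of $\alpha^T\xi$ subject to $\psi_i(\xi)=1$, whose encoding length is at most a known number $\sigma$.
\end{asm}

This covers absolute values, the $1$-norm, the maximum norm, and the nonconvex $q$-quasi-norms with $0<q<1$. Polynomial time means time polynomial in $\sigma$ and the length of the input, with an oracle call counted as one step.

\subsection{Adding and dropping cuts}

For a polyhedron $\Pi\subseteq\R^r$, let $\Phi(\Pi)$ be the logarithm of the supremum of the volumes of the ellipsoids in $\Pi$. Fix $\varepsilon_0:=(1000r)^{-2}$. An ellipsoid in $\Pi$ is \emph{nearly maximal} if the logarithm of its volume is at least $\Phi(\Pi)-\varepsilon_0$. For a rational polytope with nonempty interior, one can be computed in polynomial time~\cite{GLS,KT}.

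Part (a) of the next lemma is a form of the estimate in~\cite{TKE}. Part (b) shows that, among $5r$ cuts, one can be dropped at a cost smaller than the gain in (a).

\begin{lem}\label{lem:ell}
Let $\Pi\subset\R^r$ be a polytope with nonempty interior, given by a list of inequalities.
\begin{enumerate}
\item[(a)] If a closed halfspace $\mathcal H$ does not contain the center of some nearly maximal ellipsoid in $\Pi$, then $\Phi(\Pi\cap\mathcal H)\le\Phi(\Pi)-0.15$.
\item[(b)] Among any $5r$ inequalities of the list, there is one whose removal increases $\Phi$ by at most $0.128$.
\end{enumerate}
\end{lem}

\begin{proof}
After an affine change of variables, the largest ellipsoid in $\Pi$ is the unit ball. By John's theorem~\cite{Ball}, there are weights $\theta_j\ge0$, one for each inequality, with the following properties. Each inequality with $\theta_j>0$ has the form $q_j^Ty\le1$ with $\|q_j\|=1$, and
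\begin{equation}\label{eq:john}
\sum_j\theta_jq_j=0,\qquad\sum_j\theta_jq_jq_j^T=E,\qquad\sum_j\theta_j=r.
\end{equation}
We write an ellipsoid as $\{z+F\xi\mid\|\xi\|\le1\}$ with $F$ symmetric and positive definite. We use three estimates.

First, suppose that this ellipsoid satisfies inequalities $q_j^Ty\le\gamma_j$ with $\|q_j\|=1$. Then $q_j^Tz+q_j^TFq_j\le\gamma_j$. Let $\lambda_j\ge0$ satisfy $\sum_j\lambda_jq_j=0$, and suppose that $M:=\sum_j\lambda_jq_jq_j^T$ is positive definite. Summing gives $\tr(FM)\le\sum_j\lambda_j\gamma_j$. Since $\log\det(FM)\le\tr(FM)-r$, we obtain
\begin{equation}\label{eq:cert}
\log\det F\le\sum_j\lambda_j\gamma_j-r-\log\det M.
\end{equation}

Second, let $\varphi(t):=t-\log(1+t)$. Its power series shows that $\varphi(t)\le t^2\varphi(-s)/s^2$ for $0<s<1$ and $|t|\le s$. Hence, for symmetric $C$ with $\|C\|_F\le s$,
\begin{equation}\label{eq:phi}
\tr C-\log\det(E+C)\le\varphi(-s).
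\end{equation}

Third, if $C=\sum_j\theta_jt_jq_jq_j^T$ with real $t_j$, then
\begin{equation}\label{eq:frob}
\|C\|_F^2\le\sum_j\theta_jt_j^2.
\end{equation}
Indeed, $\|C\|_F^2=\sum_j\theta_jt_j\,q_j^TCq_j$ and $\sum_j\theta_j\|Cq_j\|^2=\|C\|_F^2$, so~\eqref{eq:frob} follows from the Cauchy--Schwarz inequality.

(a) Let $(z,F)$ describe the nearly maximal ellipsoid. We first bound $\|z\|$. By~\eqref{eq:john}, $\tr F\le r$, so $\tr F-r-\log\det F\le\varepsilon_0$. Since $\varphi\ge0$ and $\varphi(t)\ge t^2/2$ for $-1<t\le0$, all eigenvalues of $F$ are at least $1-\rho$, where $\rho:=2\sqrt{\varepsilon_0}$. Thus $q_j^Tz\le\rho$ whenever $\theta_j>0$, and
\[
0\le\sum_j\theta_j(\rho-q_j^Tz)(\|z\|+q_j^Tz)=r\rho\|z\|-\|z\|^2.
\]
Therefore $\|z\|\le0.002$, and $\mathcal H=\{y\mid q^Ty\le\gamma\}$ with $\|q\|=1$ and $\gamma<0.002$.

Put $t_j:=q^Tq_j$. Give the old inequalities the multipliers $\lambda_j=\theta_j(1-t_j/3)$, and the new one the multiplier $1/3$. By~\eqref{eq:john}, the weighted normals sum to zero and the weighted right-hand sides sum to $r+\gamma/3$. Here
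\[
M=E-C/3+qq^T/3,\qquad C:=\sum_j\theta_jt_jq_jq_j^T.
\]
We have $\tr C=0$, and $\|C\|_F\le1$ by~\eqref{eq:frob}. So the eigenvalues of $E-C/3$ lie in $[2/3,4/3]$, and
\[
\det M=\det(E-C/3)\Big(1+\tfrac13q^T(E-C/3)^{-1}q\Big)\ge\tfrac54\,e^{-\varphi(-1/3)}
\]
by~\eqref{eq:phi}. Now~\eqref{eq:cert} gives
\[
\Phi(\Pi\cap\mathcal H)-\Phi(\Pi)\le0.002/3-\log(5/4)+\varphi(-1/3)<-0.15.
\]

(b) One of the given inequalities, say the $i$-th, has weight $\theta:=\theta_i\le1/5$. If $\theta=0$, then~\eqref{eq:cert} with $\lambda_j=\theta_j$ shows that its removal does not increase $\Phi$. Otherwise, put $\kappa:=\theta/(1-\theta)$ and, for $j\ne i$,
\[
t_j:=q_i^Tq_j,\qquad\lambda_j:=\theta_j(1+\kappa t_j)\ge0.
\]
Then $\sum_{j\ne i}\lambda_jq_j=-\theta q_i+\kappa(1-\theta)q_i=0$, and
\[
M=E-\theta q_iq_i^T+\kappa C,\qquad C:=\sum_{j\ne i}\theta_jt_jq_jq_j^T.
\]
By~\eqref{eq:frob}, $\|C\|_F^2\le1-\theta$. Hence
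$\|M-E\|_F\le\theta+\theta/\sqrt{1-\theta}<0.4237$, and $M$ is positive definite. Since $\sum_{j\ne i}\lambda_j=\tr M$, estimates~\eqref{eq:cert} and~\eqref{eq:phi} bound the increase of $\Phi$ by $\varphi(-0.4237)<0.128$.
\end{proof}

\subsection{The recovery algorithm}

The algorithm keeps a set $J$ of blocks and, for each $i\in J$, one point $\xi_i$ with $\psi_i(\xi_i)=1$. Restrict~\eqref{P} to $x_i=\lambda_i\xi_i$ with $\lambda_i\ge0$ for $i\in J$, and to $x_i=0$ for $i\notin J$. This gives a linear program $(\mathrm L_J)$, all of whose feasible points are feasible for~\eqref{P}. Its dual maximizes $h^Ty$ over
\[
Q_J:=\{y\in Y\mid\alpha_i(y)^T\xi_i\le\beta_i(y),\ i\in J\}.
\]
The point $y^0$ satisfies these cuts strictly, so $Q_J$ has nonempty interior.

Let a rational target $\tau$ be given. If $\sup_{Q_J}h^Ty>\tau$, then $\{y\in Q_J\mid h^Ty\ge\tau\}$ also has nonempty interior. Each of its inequalities has polynomial encoding length. By the standard estimates for rational polyhedra~\cite[Chapter~6]{GLS}, we can compute one integer $R$ of polynomial length such that, in all these cases,
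\[
\Pi_J:=\{y\in Q_J\mid h^Ty\ge\tau\}\cap[-R,R]^r
\]
contains a ball of radius $1/R$. Start with $J=\emptyset$ and repeat the following steps.

\begin{enumerate}
\item If $\sup_{Q_J}h^Ty\le\tau$, return an optimal solution of $(\mathrm L_J)$.
\item If $\#J=5r$, compute a nearly maximal ellipsoid in $\Pi_{J\setminus\{j\}}$ for each $j\in J$. Remove from $J$ an index for which the computed volume is smallest.
\item Compute the center $y$ of a nearly maximal ellipsoid in $\Pi_J$. If~\eqref{eq:con} holds at $y$ for all $i\notin J$, return $y$.
\item Otherwise, add to $J$ an index $i\notin J$ whose constraint is violated, and let $\xi_i$ be the answer of the oracle for $\alpha_i(y)$.
\end{enumerate}

A block removed in Step 2 can return later with a different point. Let
\[
\mu:=\max\{\val(\mathrm D_I)\mid\#I<5r\}.
\]

\begin{thm}(Primal recovery)\label{thm:rec}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. For every rational $\tau$, the algorithm stops in deterministic polynomial time and returns one of the following:
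\begin{enumerate}
\item[(i)] a feasible point $x$ of~\eqref{P} with $f(x)\le\tau$;
\item[(ii)] a point $y\in Y$ with $h^Ty>\tau$ that violates fewer than $5r$ of the constraints~\eqref{eq:con}.
\end{enumerate}
If $\mu$ is finite, a feasible point of~\eqref{P} with $f(x)\le\mu$ can be computed in deterministic polynomial time, without knowing $\mu$.
\end{thm}

\begin{proof}
If the algorithm stops in Step 1, then (i) holds by linear programming duality. In Step 3 we have $\#J<5r$, and $y$ is an interior point of $\Pi_J$. So (ii) holds if it stops there.

The cut added in Step 4 is violated at $y$. By Lemma~\ref{lem:ell}(a), it decreases $\Phi(\Pi_J)$ by at least $0.15$. If the algorithm does not then stop in Step 1, the new polytope has nonempty interior. By Lemma~\ref{lem:ell}(b), Step 2 increases $\Phi(\Pi_J)$ by at most $0.128+\varepsilon_0$. Thus $\Phi(\Pi_J)$ decreases by at least $0.02$ between consecutive visits to Step 3.

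At each such visit, the volume of the largest ellipsoid lies between the volumes of balls of radii $1/R$ and $R$. Hence there are at most $100r\log R+1$ visits. Each $\Pi_J$ is described by the input, by $R$, and by oracle answers of length at most $\sigma$. The lengths therefore do not accumulate, and each step takes polynomial time.

Now let $\mu$ be finite. Under Assumption~\ref{a3}, every $(\mathrm D_I)$ is a linear program whose inequalities have polynomial length. So there is a computable integer $\Delta$ of polynomial length that bounds the absolute values and denominators of $\val(\mathrm D)$, of $\mu$, and of all finite values $\val(\mathrm L_J)$.

The target $\Delta$ gives outcome (i), and the target $-\Delta-1$ gives outcome (ii). By bisection, we find targets $\tau_-<\tau_+<\tau_-+\Delta^{-2}$ with outcomes (ii) and (i), respectively. Then $\tau_-<\mu$, and the point returned for $\tau_+$ satisfies $f(x)<\mu+\Delta^{-2}$. Both $f(x)$ and $\mu$ have denominators at most $\Delta$, so $f(x)\le\mu$.
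\end{proof}

The bound on the number of steps uses only that the oracle returns rational points of bounded length with $\psi_i(\xi)=1$. Suppose that these points merely satisfy $\alpha^T\xi\ge(1-\varepsilon)\psi_i^\circ(\alpha)$, as suitable rational points on the sphere do for the Euclidean norm. Let Step 3 test the inequalities $\alpha_i(y)^T\xi\le\beta_i(y)$ instead of~\eqref{eq:con}. Then the point in (i) is still exactly feasible. In (ii), all but fewer than $5r$ constraints hold in the form $(1-\varepsilon)\psi_i^\circ(\alpha_i(y))\le\beta_i(y)$.

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{a1} and~\ref{a2}, the closed-form dual bounds a nonconvex positively homogeneous problem from both sides. Deleting or, for gauge functions, reversing constraints of total weight at most $r-1$ gives an upper bound on the optimal value. Weight $r$ gives a value above which the level sets are connected. Both weights are best possible. With a rational polar oracle, fewer than $5r$ deletions suffice for exact primal recovery in polynomial time.

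The algorithm falls short of the existence theorem in two respects. We do not know whether the bound with $r-1$ deletions can be reached in polynomial time. For gauge functions, we also do not know whether a polynomial-time algorithm can keep the total dimension of the deleted blocks, rather than their number, of order $r$.

\appendix
\section{Appendix}\label{app}

We derive Lemma~\ref{lem:sel} from the following theorem of Michael~\cite[Theorem~1.2]{Mi}. Let $Z$ be a compact metric space of dimension at most $j$, and let $G$ be a complete metric space. Let $\mathcal F$ be a lower semicontinuous map from $Z$ to the closed, $(j-1)$-connected subsets of $G$. Suppose that every neighborhood $U$ of a point of $G$ contains a neighborhood $V$ of that point with the following property: for every $z$, each map from a sphere of dimension less than $j$ into $\mathcal F(z)\cap V$ is homotopic to a constant in $\mathcal F(z)\cap U$. Then every continuous selection of $\mathcal F$ on a closed subset of $Z$ extends to $Z$.

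In Lemma~\ref{lem:sel}, the set $G$ is open in the complete metric space $Z\times\R^n$, so it is completely metrizable. Put $\mathcal F(z):=\{z\}\times G_z$. These sets are closed in $G$ and $(j-1)$-connected. The map $\mathcal F$ is lower semicontinuous because the projection from $G$ to $Z$ is open. Given $U$, choose $V\subseteq U$ to be the product of a relatively open subset of $Z$ and an open ball in $\R^n$. Then each $\mathcal F(z)\cap V$ is empty or convex, so the last hypothesis holds as well.

\end{document}
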